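# The Breakdown Point Attainable in Polynomial Time Is $p^{-1+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact combinatorial methods for robust regression tolerate a constant fraction of mean-shift outliers. The known tractable equivariant methods tolerate a fraction of roughly $1/p$, where $p$ is the number of features. We prove that this gap is intrinsic. Unless NP = RP, for every $\delta>0$, no polynomial-time regression and scale equivariant estimator has breakdown point above $p^{-1+\delta}$ on all samples in general position. Resampling attains $(\log p)/p$, so the exponent is sharp. The bound holds for every polynomial sample size, and only responses need to be contaminated. We derive the same barrier for affine equivariant scatter, and for the robust oracle property that mixed-integer programming achieves in simultaneous feature selection and outlier detection.

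## 1 Introduction

Robust estimation in many dimensions has long involved a choice between resistance and cost. Monotone M-estimators of scatter and generalized M-estimators of regression are cheap, but their breakdown point vanishes as the dimension grows (Maronna 1976; Maronna et al. 1979). *Least Trimmed Squares* (LTS) withstands almost 50% contamination, but requires a combinatorial search (Rousseeuw 1984). Replacing the search with a fixed number of subsamples forfeits the guarantee (Hawkins and Olive 2002).

Insolia et al. (2020) accept the cost of the search. They perform *simultaneous feature selection and outlier detection* (SFSOD) by solving a *Mixed-Integer Program* (MIP), and argue that exact optimization gives high breakdown and an oracle property under weaker conditions than heuristics need. This leaves a basic question open. Could a different, tractable estimator give the same guarantees? If not, how much contamination can a tractable estimator handle?

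We determine the answer up to a factor $p^{o(1)}$. If NP $\neq$ RP, the best breakdown point that a polynomial-time equivariant estimator can guarantee is $p^{-1+o(1)}$. For example, take $n=4p$ cases in general position, all on a hyperplane except for $p^{0.01}$ of them. LTS recovers the hyperplane exactly, but recovering it by any method is NP-hard under randomized reductions.

Section 2 reviews definitions and earlier work. Section 3 describes the reduction and states the main results. Section 4 applies them to SFSOD and to scatter estimation, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Background

The *Mean-Shift Outlier Model* (MSOM) is
$$y=X\beta+\phi+\varepsilon,\qquad X\in\mathbb R^{n\times p},\quad \varepsilon\sim N(0,\sigma^2I_n).$$
It has $p_0=\|\beta\|_0$ active features and $n_0=\|\phi\|_0$ outliers. With squared loss and no ridge constraint, the program of Insolia et al. (2020) is
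$$\min_{\beta,\phi}\ \|y-X\beta-\phi\|_2^2\quad\text{s.t.}\quad \|\beta\|_0\le k_p,\ \ \|\phi\|_0\le k_n. \tag{1}$$
For $k_p=p$ this is LTS. A design is in *general position* if any $p$ of its rows are linearly independent.

Let $\tau$ be an estimator and $Z=(X,y)$ a sample. The *maximum bias* $b^*(m;\tau,Z)$ is the supremum of $\|\tau(\tilde Z)-\tau(Z)\|_2$ over samples $\tilde Z$ that differ from $Z$ in at most $m$ cases. The *breakdown point* $\epsilon^*(\tau,Z)$ is the least $m/n$ for which this supremum is infinite (Donoho and Huber 1983).

A constant estimator never breaks down, so some restriction on $\tau$ is needed. The standard ones are *regression equivariance*, $\tau(X,y+Xb)=\tau(X,y)+b$, and *scale equivariance*, $\tau(X,\lambda y)=\lambda\tau(X,y)$ (Rousseeuw and Leroy 1987).

Bernholt (2006) proved that LTS and several other named estimators are NP-hard. This does not exclude a tractable estimator with the same robustness. Hardt and Moitra (2013) considered all estimators, for subspace recovery. Their algorithm tolerates an outlier fraction of order $1/p$ for hyperplanes. Their lower bound assumes the Small Set Expansion hypothesis and concerns subspaces of small relative dimension. Zhang et al. (2014) proved a computational gap for sparse regression without outliers. Under distributional assumptions on the design, a constant outlier fraction can be handled in polynomial time (Klivans et al. 2018; Karmalkar and Price 2019).

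A second line of work concerns approximation. The least number of violated linear equations and the sparsest vector of a real subspace are both hard to approximate (Arora et al. 1997; Bhattiprolu et al. 2025). Several 2026 preprints study much larger factors for lattices and codes; see Gao (2026) and arXiv:2612.12869. Kudria and Luo (2026) study unique shortest vectors and prove hardness of decoding binary codes below half their minimum distance.

We use none of these results, and we claim no priority for any approximation factor. An approximation gap alone does not bound a breakdown point. General position requires an instance that *has* a sparse solution to have no second one, even a much denser one. We need this uniqueness over the reals, with an almost linear gap.

## 3 Proposed methodology

### 3.1 Exact-fit formulation

Data are rational, and $\langle Z\rangle$ denotes the bit length of $Z$. An estimator is *polynomial-time* if a randomized algorithm computes it to $\kappa$ binary places, with probability at least $0.9$, in time polynomial in $\langle Z\rangle$ and $\kappa$.

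Throughout, $n=n(p)$ is any fixed function, computable in time polynomial in $p$, with $4p\le n(p)\le p^R$ for some constant $R$ and all large $p$. We write
$$\psi(p)=\exp\{(\log p)^{6/7}\}=p^{o(1)}.$$

**Definition 1 (Exact fit).** An *exact-fit instance of level $\epsilon$* is a sample $(X,y)$ such that:

- $X$ is in general position, and its last column is an intercept;
- $y=X\beta+\phi$ with $\beta\in\{0,1\}^p$, $\beta_p=0$ and $\|\phi\|_0\le\epsilon n$.

An algorithm *solves level $\epsilon(p)$* if, for all large $p$, it returns $\beta$ with probability at least $1/2$ on every such instance.

For $\epsilon\le1/4$, two candidate fits agree on at least $p$ cases. So $\beta$ is unique, and LTS returns it.

### 3.2 Some details of the construction

We encode a Boolean circuit with one satisfying input as a linear system with one sparse solution. The unknowns form *tables*, which are signed measures on small sets. The equations require different tables to have the same marginals. In the intended solution each table is a point mass. The difficulty is to exclude other sparse solutions, which may exploit cancellation.

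The main tool is a gluing lemma. It gives conditions under which sparse tables with consistent marginals are the images of a single sparse table. We use it in two ways.

1. Hashing the rows and columns of a computation replaces it with many computations of roughly square-root size. Iterating makes all computations very short.
2. The entries of each short computation are hashed into one additive accumulator. Tables with $K^{1+o(1)}$ cells, up to a polynomial factor in the circuit size, then suffice to exclude unwanted solutions with up to $K$ nonzero entries. This gives the sharp exponent.

Several ingredients are borrowed. Signed tables with consistent marginals appear in Dinur et al. (2003). The recursion is a form of proof composition (Arora and Safra 1998). The hash family and the idea of its analysis are due to Kalev and Ta-Shma (2022), building on Guruswami et al. (2009). We prove the variant we need.

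### 3.3 Theoretical results

The size of a Boolean circuit is its number of inputs plus its number of gates, which have fan-in at most two. The first result is the core of the reduction.

**Proposition 1 (An isolated sparse vector).** *There are absolute integers $s_0,C_0$ with the following property. Let $s\ge s_0$ and $N$ be integers, and put*
$$K=2^{s^6},\qquad \Lambda=N^{34}s^{C_0s^5},\qquad\text{where } 2\le N\le K.$$
*From a circuit $F$ of size at most $N$, one can construct in time $K^{O(1)}$ a homogeneous linear system with integer coefficients in $K\Lambda$ unknowns. If $F$ has exactly one satisfying input, then:*

1. *the system has a $0/1$ solution $v^*$ with $v_1^*=1$ and $\|v^*\|_0\le\Lambda$, from which that input can be read;*
2. *every real solution with at most $K$ nonzero entries is a multiple of $v^*$.*

Random combinations of rows turn this system into a regression problem.

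**Proposition 2 (Reduction to exact fit).** *A randomized algorithm takes a circuit $F$ of size at most $N$, where $N\geq 2$, and any sufficiently large $p\ge N^{68}$. It runs in time polynomial in $p$. If $F$ has exactly one satisfying input, then with probability at least $3/4$ it outputs an exact-fit instance of level $N^{68}\psi(p)/p$. The satisfying input can be computed from $\beta$ in polynomial time.*

**Proposition 3 (Hardness of exact fit).** *Fix $0<\delta<1$.*

1. *Level $p^{-1+\delta}$ cannot be solved in polynomial time unless NP = RP.*
2. *Level $\psi(p)^2/p$ cannot be solved in polynomial time unless NP has randomized quasi-polynomial-time algorithms.*
3. *Level $p^{-1+\delta}$ cannot be solved in time $\exp(p^{\delta/600})\langle Z\rangle^{O(1)}$ unless 3-SAT on $\nu$ variables has a randomized $2^{o(\nu)}$-time algorithm.*

These statements apply to every algorithm, equivariant or not. For equivariant estimators they give the main result.

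**Theorem 4 (Computational breakdown point).** *Assume NP $\neq$ RP and fix $0<\delta<1$. Let $\tau$ be a polynomial-time regression equivariant estimator.*

1. *If $\tau$ is also scale equivariant, then for infinitely many $p$ there is a sample $Z$ of size $n(p)$, with design in general position, such that*
$$\epsilon^*(\tau,Z)\le p^{-1+\delta}.$$
2. *Whether or not $\tau$ is scale equivariant, for every positive integer $c$ and infinitely many $p$ there is a sample $Z$ of size $n(p)$, with design in general position and no $p+1$ cases admitting an exact fit, such that*
$$b^*(\lfloor np^{-1+\delta}\rfloor;\tau,Z)>2^{\langle Z\rangle^c}.$$

*In both parts it suffices to contaminate responses.*

Part 2 shows that the obstruction persists when the clean data are noisy. If NP has no randomized quasi-polynomial-time algorithms, both parts hold with $\psi(p)^2/p$ in place of $p^{-1+\delta}$.

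The matching positive result is essentially known (compare Rousseeuw 1993; Berman and Karpinski 2002).

**Proposition 5 (Resampling).** *For $0<\epsilon\le1/4$ there is a regression and scale equivariant estimator, computable in time $2^{16\epsilon p}\langle Z\rangle^{O(1)}$, such that $b^*(\lfloor\epsilon n\rfloor;\tau,Z)\le2^{\langle Z\rangle^{O(1)}}$ whenever the design of $Z$ is in general position.*

For $\epsilon=(\log p)/p$ this estimator runs in polynomial time. Hence the exponent $-1$ is optimal in both parts of Theorem 4.

## 4 Application

We return to SFSOD. Put $A=[X,I_n]$ and $\theta=(\beta,\phi)$, and let $\mathcal S=(\mathcal S_\beta,\mathcal S_\phi)$ be the support of $\theta$. Insolia et al. (2020) measure the difficulty of the problem by the degree of separation
$$\Delta_\theta=\inf_{\tilde\theta}\frac{\|A\theta-A\tilde\theta\|_2^2}{n\max(|\mathcal S\setminus\tilde{\mathcal S}|,1)}.$$
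Here $\tilde\theta$ ranges over vectors with support $\tilde{\mathcal S}\neq\mathcal S$ having at most $p_0$ features and $n_0$ outliers.

**Proposition 6 (The robust oracle property is intractable).** *Fix $0<\delta<1$ and a positive integer $c$. Consider all MSOM instances with design in general position, $n_0\le np^{-1+\delta}$ and $\Delta_\theta\ge2^{n^c}\sigma^2$.*

1. *Program (1) with $k_p=p_0$ and $k_n=n_0$ recovers $\mathcal S$ with probability at least $1-e^{-n/2}$.*
2. *Unless NP = RP, no polynomial-time method recovers $\mathcal S_\beta$ with probability at least $0.9$ on all these instances for all large $p$. The same holds for recovering $\mathcal S_\phi$, and for finding any $p$ non-outlying cases. The method may be given $p_0$, $n_0$, $\sigma$ and polynomially many digits of each response.*

Thus even exponential separation does not let a tractable method match the MIP on general designs. The last statement covers the many procedures that start from a clean subset.

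A scatter estimator is *affine equivariant* if transforming the data by $z\mapsto Bz+b$, with $B$ invertible, changes $\hat\Sigma$ into $B\hat\Sigma B^T$. The next result extends the $1/p$ limitation of M-estimators, up to a factor $p^\delta$, to tractable estimators with quantitative stability.

**Proposition 7 (Scatter).** *Assume NP $\neq$ RP, and fix $0<\delta<1$ and a positive integer $c$. No polynomial-time affine equivariant scatter estimator has the following property for all large $p$: whenever $Z$ consists of $n(p)$ points of $\mathbb Q^p$, no $p+1$ on a hyperplane, and at most $np^{-1+\delta}$ of them are replaced, all eigenvalues of $\hat\Sigma$ lie in $[2^{-\langle Z\rangle^c},2^{\langle Z\rangle^c}]$.*

## 5 Final remarks

With general position as the only assumption, resampling attains the best breakdown point available in polynomial time, up to a factor $p^{o(1)}$. To do substantially better, one must assume more about the design, give up equivariance, or allow superpolynomial time as exact MIP methods do.

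The results are worst-case and asymptotic. The constants are large, and we do not control the conditioning of the hard designs. They do not predict the behavior of heuristics on a particular data set.

Two questions remain. One is whether $(\log p)/p$ is the exact order attainable in polynomial time. The other is whether breakdown point $\epsilon$ requires time $2^{\Omega(\epsilon p)}$. Proposition 3 gives only a fixed power of $\epsilon p$ in the exponent.

---

# SUPPLEMENTARY MATERIAL

## Appendix A: Theoretical results

### A.1 Tables and hashing

A *table* on a finite set $\Omega$ is a function $\mu:\Omega\to\mathbb R$. Its *atoms* are the points where it is nonzero, and $\|\mu\|_0$ counts them. Its *image* under a map $f$ is $(f\mu)(z)=\sum_{f(x)=z}\mu(x)$. We say that $x$ lies *above* $f(x)$.

Each atom of $f\mu$ has an atom of $\mu$ above it. Hence $\|f\mu\|_0\le\|\mu\|_0$, and
$$\#\{\text{atoms of }f\mu\text{ with two or more atoms above them}\}\le\|\mu\|_0-\|f\mu\|_0. \tag{A.1}$$

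A family of maps $(f_t)_{t\in S}$ on $\Omega$ is *$(K,\eta)$-lossless* if
$$\mathbb E_t\|f_t\mu\|_0\ge(1-\eta)\|\mu\|_0\qquad\text{whenever }\|\mu\|_0\le K.$$
The *seed* $t$ is uniform on $S$, and we call $\eta$ the *loss*. Three facts follow directly from the definition.

- Carrying an extra coordinate unchanged preserves the property. To see this, apply it to each slice.
- Composing two families with independent seeds at most adds their losses.
- If $\eta<1$, a table with at most $K$ atoms whose images all vanish is zero.

For a prime $q$, identify $\mathbb F_q^\ell$ with the polynomials in $Y$ of degree less than $\ell$. Let $H_t:\mathbb F_q^\ell\to\mathbb F_q^s$ be the linear map taking the remainder modulo $(Y-t)^s$.

**Lemma A.1 (after Kalev and Ta-Shma 2022).** *Suppose $h,\ell\le q$ and $h^{s-1}>Ks\ell$. For every nonempty $S\subseteq\mathbb F_q$, the maps*
$$(f_1,\dots,f_m)\mapsto(H_tf_1,\dots,H_tf_m),\qquad t\in S,$$
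*form a $(K,\,2msh\ell/|S|)$-lossless family.*

*Proof.* Let $\mathcal F$ be a nonempty set of at most $K$ polynomials. We first find $f\in\mathcal F$ that collides with another member of $\mathcal F$ for at most $sh\ell$ seeds.

For $Q\in\mathbb F_q[Z_0,\dots,Z_{s-1}]$ with individual degrees less than $h$, put $Q[f]=Q(f,f',\dots,f^{(s-1)})$. This polynomial has degree less than $sh\ell$. Requiring $Q[f]=0$ for all $f\in\mathcal F$ therefore imposes at most $Ksh\ell<h^s$ linear conditions. Take a nonzero solution $Q$ of least total degree. It is not constant.

Let $Z_r$ be the last variable occurring in $Q$, and write $Q_j=\partial Q/\partial Z_j$. Since $h\le q$, we have $Q_r\ne0$. By minimality, $Q_r[f]\neq0$ for some $f\in\mathcal F$. This polynomial has fewer than $sh\ell$ roots.

Suppose $t$ is not a root, and $H_tg=H_tf$ for some $g\in\mathcal F\setminus\{f\}$. Then $g-f$ vanishes at $t$ to an order $e$ with $s\le e<\ell\le q$. For $j\le r$, its $j$-th derivative vanishes to order exactly $e-j$. Expanding,
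$$0=Q[g]-Q[f]=\sum_{j\le r}Q_j[f]\,(g-f)^{(j)}+\text{terms vanishing to order at least }2(e-r).$$
The term $j=r$ has order exactly $e-r\ge1$, and every other term has larger order. This is a contradiction.

Now let $\mathcal F$ be a nonempty set of at most $K$ tuples. Choose $f_1$ as above among the first components. Choose $f_2$ among the second components of tuples beginning with $f_1$, and so on. The resulting tuple collides with another for at most $msh\ell$ seeds. Removing it and repeating gives
$$\mathbb E_t|H_t(\mathcal F)|\ge(1-msh\ell/|S|)\,|\mathcal F|.$$
At least $2|H_t(\mathcal F)|-|\mathcal F|$ image points have exactly one preimage in $\mathcal F$. When $\mathcal F$ is the set of atoms of $\mu$, each such point is an atom of $H_t\mu$. ∎

### A.2 Gluing sparse tables

Let $a,b,i$ range over finite index sets, with $I$ possible values of $i$. Consider finite sets and maps
$$G\to P_b\to C_{abi}\to D_{ab},\qquad G\to W_{ai}\to C_{abi},\qquad W_{ai}\to A_a\to D_{ab},$$
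such that any two compositions with the same source and target agree. Put $\eta=1/(30I)$ and assume:

- **(G1)** For each $b$, the family $(P_b\to D_{ab})_a$ is $(3K,\eta)$-lossless.
- **(G2)** For each $a,i$, the family $(W_{ai}\to C_{abi})_b$ is $(3K,\eta)$-lossless.
- **(G3)** Given $a$ and elements $w_i\in W_{ai}$ with a common image in $A_a$, there is $x\in G$ with the following property. For every $b$, an element of $P_b$ that has the same image as $w_i$ in $C_{abi}$ for all $i$ must be the image of $x$.

Call tables $\nu_b$ on $P_b$ and $\lambda_{ai}$ on $W_{ai}$ *compatible* if two conditions hold. First, $\nu_b$ and $\lambda_{ai}$ have the same image on $C_{abi}$. Second, the image $\lambda_a$ of $\lambda_{ai}$ on $A_a$ does not depend on $i$.

**Lemma A.2 (Gluing).** *Compatible tables with at most $K$ atoms each are the images of one table on $G$ with at most $2K$ atoms.*

*Proof.* Consider compatible tables with at most $3K$ atoms each, and put $\Phi=\mathbb E_b\|\nu_b\|_0$. By (G2) and compatibility,
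$$(1-\eta)\|\lambda_{ai}\|_0\le\Phi,\qquad\text{so}\qquad\|\lambda_{ai}\|_0\le(1+2\eta)\Phi. \tag{A.2}$$

*Claim.* If $\Phi>0$, there are $x\in G$ and $c\neq0$ such that, for at least three quarters of all $b$, the table $\nu_b$ takes the value $c$ at the image of $x$.

Let $\kappa_{ab}$ be the common image of the tables on $D_{ab}$. By (G1), $\mathbb E_{a,b}\|\kappa_{ab}\|_0\ge(1-\eta)\Phi$. Call an atom of $\kappa_{ab}$ *simple* if exactly one atom of $\nu_b$, and exactly one atom of each $\lambda_{ai}$, lies above it.

By (A.1) and (A.2), the expected number of atoms that are not simple is at most $\eta\Phi+3\eta I\Phi$. The expected number of simple atoms is therefore at least $(1-5\eta I)\Phi=5\Phi/6$. Fix $a$ for which the average over $b$ is at least this large.

Every simple atom has an atom of $\lambda_a$ above it, and $\|\lambda_a\|_0\le16\Phi/15$ by (A.2). So some atom $z$ of $\lambda_a$ lies above a simple atom for a fraction at least $25/32>3/4$ of all $b$. Call these $b$ *good*, and put $c=\lambda_a(z)$.

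For each $i$, some atom $w_i$ of $\lambda_{ai}$ lies above $z$. It is unique because a good $b$ exists, so $\lambda_{ai}(w_i)=c$. These elements do not depend on $b$. Let $x$ be given by (G3).

For a good $b$, let $w$ be the unique atom of $\nu_b$ above the image of $z$ in $D_{ab}$. Consider the part of the common table on $C_{abi}$ lying above that image. Computed from $\nu_b$, it is a single atom at the image of $w$. Computed from $\lambda_{ai}$, it is a single atom of value $c$ at the image of $w_i$. Hence these two images agree for every $i$, and $\nu_b(w)=c$. By (G3), $w$ is the image of $x$. This proves the claim.

Now start from the given tables. While $\Phi>0$, subtract from every table the image of the point mass of value $c$ at $x$. Compatibility is preserved, each table gains at most one atom, and $\Phi$ falls by at least $3/4-1/4=1/2$.

Initially $\Phi\le K$. So there are at most $2K$ steps, and no table ever exceeds $3K$ atoms. When $\Phi=0$, all tables vanish by (A.2). The sum of the subtracted point masses is the required table. ∎

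### A.3 Shrinking computations

A *program* over $\mathbb F=\mathbb F_q$ consists of inputs, gates and outputs. Each gate applies a tabulated partial function $\mathbb F^2\to\mathbb F$ to two earlier values. Each output copies an input or a gate value. The program thus computes a partial map. Its *width* is the largest of its numbers of inputs, gates and outputs.

A *trace* lists values for the inputs, gates and outputs. It is *valid* if it satisfies the defining *rule* of each non-input entry. A rule involves at most three entries, and a valid trace is determined by its input.

A *diagram* is a finite directed multigraph without isolated nodes, with loops allowed. Each node $v$ carries a set $\mathbb F^{d_v}$. Each arrow $v\to v'$ carries a program $f$ from $\mathbb F^{d_v}$ to $\mathbb F^{d_{v'}}$. The width of the diagram is the largest width of its programs.

A *solution* assigns a table $\mu_v$ to each node so that, for each arrow, $\mu_v$ is supported in the domain of $f$ and $f\mu_v=\mu_{v'}$. A *point* is a tuple $(x_v)$ whose unit point masses form a solution. The diagram is *$K$-rigid* at a point if every solution with at most $K$ atoms per table is a multiple of that solution.

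**Lemma A.3.** *Let $s\ge4$, $h^{s-1}>12Ks\ell$ and $q\ge\rho:=4860s^2h\ell^4$. Consider a diagram with $E$ arrows and width at most $\ell^2$. In time polynomial in $E$ and $q$, one can construct a diagram with at most $135\rho^2\ell^3E$ arrows and width at most $3\ell s^2$. If the first is $2K$-rigid at $x$, the second is $K$-rigid at a point from which $x$ can be read.*

*Proof. Construction.* Write the trace of each old arrow as a $3\ell\times\ell$ matrix $T$, made of three $\ell\times\ell$ blocks for inputs, gates and outputs. Fill each block row by row. Give every unused entry the rule that it equals zero.

Take $S\subseteq\mathbb F$ of size $\rho$. For $a,b\in S$, let $T\mapsto L_aT$ apply $H_a$ to each column, and let $T\mapsto TR_b$ apply $H_b$ to each row. For each of the $I=27\ell^3$ ordered triples $i$ of row indices, let $T_i$ consist of those three rows.

For each old arrow, define the following sets. Each is the full space of matrices, or of pairs of matrices, of the indicated shape.

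| Set | Image of $T\in G=\mathbb F^{3\ell\times\ell}$ |
|---|---|
| $P_b$ | $TR_b$ |
| $W_{ai}$ | $(L_aT,\ T_i)$ |
| $A_a$ | $L_aT$ |
| $C_{abi}$ | $(L_aTR_b,\ T_iR_b)$ |
| $D_{ab}$ | $L_aTR_b$ |

The maps of Section A.2 are the evident multiplications and projections, and they commute.

Make $P_b$, $W_{ai}$, $A_a$ and $C_{abi}$ nodes of the new diagram, with arrows
$$P_b\to C_{abi},\qquad W_{ai}\to C_{abi},\qquad W_{ai}\to A_a.$$
Restrict the domain of the last arrow by testing every rule whose entries all lie in the rows $i$. There are at most $3\ell$ such rules, and each test takes at most two gates.

For each old node $v$ and seed $b$, add a node $(v,b)$ carrying $\mathbb F^{\ell\times s}$. For an old arrow $v\to v'$, add the projections of its $P_b$ onto the input and output blocks, as arrows to $(v,b)$ and $(v',b)$.

Each old arrow produces at most $5\rho^2I$ new arrows. A linear form in $r$ entries takes at most $r$ gates, so the new width is at most $3\ell s^2$. The valid traces determined by $x$ give a point of the new diagram, which displays all their rows.

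*Rigidity.* Lemma A.1 applies with $4K$ in place of $K$ and lengths up to $3\ell$. The losses in (G1) and (G2) are at most $6s^2h\ell/\rho=1/(30I)$. The families $T\mapsto L_aT$ and $T\mapsto TR_b$, on whole traces or on single blocks, have loss less than one.

For (G3), define the $j$-th row of $T$ to be the first row of the second component of $w_{(j,j,j)}$. An element of $P_b$ that matches all the $w_i$ then equals $TR_b$, row by row.

Take a solution of the new diagram with at most $K$ atoms per table. For each old arrow $e$, Lemma A.2 gives a table $\mu_e$ on $G$, with at most $2K$ atoms, whose images are the new tables.

Fix a rule, and a triple $i$ of distinct rows containing its entries. Restrict $\mu_e$ to the matrices violating this rule. Violation depends only on $T_i$, so the domain test makes the image of the restriction on $W_{ai}$ zero. Its image under every $L_a$ is then zero, so the restriction itself is zero. Thus $\mu_e$ is supported on valid traces.

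Now take two blocks that represent the same old node $v$. The corresponding marginals have the same image under each $R_b$, namely the table at $(v,b)$. Their difference has at most $4K$ atoms, so they are equal.

These marginals solve the old diagram and have at most $2K$ atoms each. They are therefore a common multiple of the point masses at $x$. Inputs determine valid traces, so each $\mu_e$ is the same multiple of its intended point mass. The same follows for every new table. ∎

### A.4 An additive accumulator

Let $U$ be a finite abelian group. Let $g_t:\mathbb F\to U$, for $t\in S'$, be maps such that
$$\text{the family }(u,x)\mapsto u+g_t(x)\text{ is }(2^{k+1}K,\,1/120)\text{-lossless on }U\times\mathbb F. \tag{A.3}$$

Given $(u,x_1,\dots,x_k)$, to *absorb* $x_j$ with seed $t$ means to add $g_t(x_j)$ to $u$ and delete $x_j$. Iterating (A.3) gives:

**(∗)** A table with at most $2^{k+1}K$ atoms is zero if it becomes zero after absorbing a given set of coordinates, for every choice of seeds.

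A *pattern* $\omega$ gives each of the $k$ coordinates one instruction: *keep*, *drop*, or *absorb with seed $t$*. At most three coordinates may be kept. Let $\pi_\omega$ be the resulting map on $U\times\mathbb F^k$, which always retains the $U$ component.

Tables $\nu_\omega$ on the targets of these maps are *consistent* if, whenever $\omega'$ arises from $\omega$ by changing one *keep* into another instruction, $\nu_{\omega'}$ is the corresponding image of $\nu_\omega$.

**Lemma A.4.** *Consistent tables with at most $K$ atoms each satisfy $\nu_\omega=\pi_\omega\mu$ for one table $\mu$ on $U\times\mathbb F^k$ with at most $2^kK$ atoms.*

*Proof.* First consider only patterns with no drops and at most two kept coordinates. We use induction on $k$. For $k\le2$, take the table that keeps everything.

Let $k\ge3$. Fix $j\in\{1,2,3\}$ and a seed $t$, and apply the induction hypothesis to the patterns that absorb $x_j$ with seed $t$. This gives a table $\mu_{j,t}$ on $U\times\mathbb F^{k-1}$ with at most $2^{k-1}K$ atoms.

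For $j\ne j'$, absorb $x_{j'}$ with seed $t'$ in $\mu_{j,t}$, and absorb $x_j$ with seed $t$ in $\mu_{j',t'}$. The two results agree once all remaining coordinates are absorbed. By (∗) they are equal.

Apply Lemma A.2 with $G=U\times\mathbb F^k$, $a=(t_1,t_2)$, $b=t_3$ and $i\in\{1,2\}$. Coordinate $j$ is always absorbed with seed $t_j$, as follows.

| Set | $P_b$ | $W_{ai}$ | $A_a$ | $C_{abi}$ | $D_{ab}$ |
|---|---|---|---|---|---|
| Absorbed coordinates | $3$ | $i$ | $1,2$ | $i,3$ | $1,2,3$ |

Conditions (G1) and (G2) hold with $\eta=1/60$, by (A.3).

For (G3), let $w_1=(u_1,x_2,x_3,\dots,x_k)$ and $w_2=(u_2,x_1,x_3,\dots,x_k)$ have the same image in $A_a$. Both are then images of $(u_1-g_{t_1}(x_1),x_1,\dots,x_k)$. An element of $P_b$ is determined by its images in $C_{ab1}$ and $C_{ab2}$, so (G3) follows.

The tables $\mu_{3,t_3}$ on $P_b$ and $\mu_{i,t_i}$ on $W_{ai}$ are compatible. We obtain $\mu$, with at most $2^kK$ atoms, whose images are all the $\mu_{j,t}$. Each pattern under consideration absorbs one of the first three coordinates. This completes the induction.

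For general patterns, put $\nu'_\omega=\nu_\omega-\pi_\omega\mu$. These tables are consistent and have at most $2^{k+1}K$ atoms each. They vanish on patterns with no keeps and no drops.

Suppose they vanish on patterns with no keeps and $r$ drops. By (∗), they vanish on all patterns with $r$ drops. A pattern with no keeps and $r+1$ drops arises from a pattern with one keep and $r$ drops, so its table vanishes too. Induction on $r$ finishes the proof. ∎

### A.5 Proofs of the results in Section 3

***Proof of Proposition 1.*** All estimates are for sufficiently large $s$, with absolute constants. Put
$$h=2^{3s^5},\qquad J=\lceil6\log_2s\rceil,\qquad k=192s^4.$$
Choose a prime $q$ between $4860s^2h(4s^2N)^4$ and twice that number. Then $q\le N^42^{O(s^5)}$.

*Step 1: shrinking.* Start with one node and one loop. Its program checks that the input is Boolean and satisfies $F$, and outputs the input unchanged. The width is at most $N^2$. If $F$ has exactly one satisfying input, this diagram is rigid at every sparsity level.

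Set $\ell_0=N$ and $\ell_{j+1}=\lceil s\sqrt{3\ell_j}\,\rceil\le2s\sqrt{\ell_j}$. By induction,
$$\ell_j\le4s^2N^{2^{-j}}.$$
Apply Lemma A.3 $J$ times, using $\ell_j$ and the sparsity parameter $2^{J-j-1+k}K$ at step $j=0,\dots,J-1$. Its hypotheses hold by the choice of $q$, and because $h^{s-1}=K^32^{-3s^5}$ exceeds $K^22^{O(s^4)}$.

The final diagram is $2^kK$-rigid. Since $\log_2N\le s^6\le2^J$, we have $\ell_J\le8s^2$. So every trace has at most $k$ entries. The number of arrows is at most
$$\prod_{j<J}O(s^4h^2\ell_j^{11})\le N^{22}s^{O(s^5)}.$$

*Step 2: the accumulator.* Put
$$s'=s^5,\qquad h'=2^{s+1},\qquad \ell'=s'+\lceil\log_2q\rceil=O(s^6).$$
Choose a prime $q'$ between $240s'h'\ell'$ and $480s'h'\ell'$. Let $U$ be the polynomials over $\mathbb F_{q'}$ of degree less than $s'$, and let $S'=\mathbb F_{q'}$.

For $x\in\mathbb F$, let $\bar x(Y)$ be the polynomial over $\mathbb F_{q'}$ whose coefficients are the binary digits of $x$. Define
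$$g_t(x)=Y^{s'}\bar x(Y)\bmod(Y-t)^{s'}.$$
The map $(u,x)\mapsto u+Y^{s'}\bar x$ is injective, and the remainder of its value is $u+g_t(x)$. Moreover,
$$(h')^{s'-1}=K2^{s^5-s-1}>2^{k+1}Ks'\ell'.$$
Lemma A.1 therefore gives (A.3). Also,
$$|U|=(q')^{s'}\le Ks^{O(s^5)}.$$

*Step 3: the equations.* The unknowns are the entries of tables $\nu_{e,\omega}$, one for each arrow $e$ of the final diagram and each pattern $\omega$ on its trace. Impose the following homogeneous linear equations.

- **(a)** For each $e$, the tables are consistent.
- **(b)** If $\omega$ keeps exactly the entries of a rule, then $\nu_{e,\omega}$ vanishes wherever that rule is violated.
- **(c)** Fix a node $v$ and seeds for its $d_v$ coordinates. For each input or output block representing $v$, take the pattern that absorbs this block with these seeds and drops everything else. All the resulting tables are equal.
- **(d)** For one fixed arrow, the table that drops everything vanishes at every $u\neq0$.

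List the entry at $u=0$ of the table in (d) as the first unknown.

Let $T_e^*$ be the intended trace of $e$. The unit point masses at $\pi_\omega(0,T_e^*)$ form a solution $v^*$ with $v^*_1=1$. It displays every entry of every $T_e^*$, so the satisfying input can be read from it.

Conversely, take a solution with at most $K$ nonzero entries. By (a) and Lemma A.4, the tables of each arrow come from one table $\mu_e$ with at most $2^kK$ atoms.

Apply (b) and (∗) to the restriction of $\mu_e$ to traces violating a given rule. This shows that $\mu_e$ is supported on $U\times\{\text{valid traces}\}$. By (c) and (∗), blocks representing the same node $v$ have the same marginal on $U\times\mathbb F^{d_v}$.

For each fixed $u$, the slices of these marginals therefore solve the final diagram. By rigidity, $\mu_e$ is supported on the points $(u,T_e^*)$, with values $c_u$ that do not depend on $e$. Equation (d) forces $c_u=0$ for $u\ne0$. Hence the solution is $c_0v^*$.

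*Step 4: size.* Each arrow has at most $(q'+2)^k=2^{O(s^5)}$ patterns. So the number of tables, which equals $\|v^*\|_0$, is at most $N^{22}s^{O(s^5)}$. Each table has at most $|U|q^3\le KN^{12}s^{O(s^5)}$ entries.

For a suitable $C_0$, there are at most $K\Lambda$ unknowns and $\|v^*\|_0\le\Lambda$. Add unknowns constrained to be zero until there are exactly $K\Lambda$. Since $N\le K$, the construction takes time $K^{O(1)}$. ∎

***Proof of Proposition 2.*** Choose the largest $s$ with $2K\Lambda\le p$. Since $N^{34}\le\sqrt p$, this $s$ tends to infinity with $p$. Maximality gives $p\le KN^{34}s^{O(s^5)}$. Also $s^6\le\log_2p$, so $s^{O(s^5)}=\psi(p)^{o(1)}$. Consequently,
$$K\ge p^{1/2-o(1)}\ge N,\qquad \Lambda/K\le N^{68}\psi(p)^{o(1)}/p. \tag{A.4}$$

*A first regression.* Let $V$ be the solution space from Proposition 1. Put $V^0=\{v\in V:v_1=0\}$ and $d=\dim V^0\le p/2$.

By Gaussian elimination, find $d$ coordinates and a basis matrix $X_0$ of $V^0$ that equals the identity on them. Also find $v^0\in V$ that vanishes on these coordinates and has $v_1^0=1$. If there is none, stop. With $y_0=-v^0$, we have
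$$y_0=X_0\beta_0-v^*,$$
where $\beta_0\in\{0,1\}^d$ is the restriction of $v^*$ to the chosen coordinates. Thus $\beta_0$ determines $v^*$.

No nonzero vector of $V^0$ is a multiple of $v^*$. Hence, for every $b\ne0$, more than a fraction $1/\Lambda$ of the entries of $X_0b$ are nonzero.

*Mixing rows.* Put $m=\lceil\Lambda\log(32n^2)\rceil$ and generate $n$ independent cases. Each is a linear combination of $m$ independent uniform rows of $[X_0,y_0]$, with independent coefficients uniform on $\{1,\dots,32n^2\}$.

A case has nonzero residual at $\beta_0$ with probability at most $m/K$. By Markov's inequality, with probability at least $0.9$ the fraction of outliers is at most $10m/K$. By (A.4) and $n\le p^R$, this is at most $N^{68}\psi(p)/p$ for large $p$.

A new design row lies in any fixed proper subspace of $\mathbb R^d$ with probability at most
$$(1-1/\Lambda)^m+\frac1{32n^2}\le\frac1{16n^2}.$$
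If $p$ given rows have rank less than $d$, at least $p/2$ of them lie in the span of their predecessors, and these spans are proper. Take a union bound over the $p$ rows and over the positions where this happens. The failure probability is at most
$$n^p\,2^p\,(16n^2)^{-p/2}=2^{-p}.$$
Outside this event, every $p$ rows have rank $d$.

*General position.* Append $p-d$ columns with independent entries uniform on $\{1,\dots,10p2^n\}$, and give them coefficient zero. Each $p\times p$ minor is a nonzero polynomial of degree at most $p$ in the new entries. There are at most $2^n$ minors. By the Schwartz–Zippel bound, they are all nonzero with probability at least $0.9$.

Finally, divide each case by its last design entry. This creates the intercept and preserves general position, $\beta$ and the set of outliers. The total failure probability is at most $0.2+2^{-p}\le1/4$. ∎

***Proof of Proposition 3.*** We use the theorem of Valiant and Vazirani (1986). In randomized polynomial time, one can add $O(\nu^2)$ gates to a circuit with $\nu$ inputs so that no new satisfying input is created. If the circuit was satisfiable, exactly one satisfying input remains with probability $\Omega(1/\nu)$.

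Apply this transformation, and let $N$ be a sufficiently large bound on the resulting size. Apply Proposition 2, and run the supposed exact-fit algorithm for its allotted time. Decode its answer and test the decoded input on the circuit. This never accepts an unsatisfiable circuit. After $O(\nu)$ repetitions, it accepts a satisfiable one with probability at least $1/2$.

For part 1, take $p=N^{\lceil136/\delta\rceil}$. Then $N^{68}\psi(p)\le p^\delta$ for large $N$, and the whole procedure takes polynomial time.

For part 2, take $p=\lceil\exp\{(68\log N)^{7/6}\}\rceil$. Then $N^{68}\le\psi(p)$, and the time is quasi-polynomial.

For part 3, a 3-SAT formula on $\nu$ variables has $O(\nu^3)$ distinct clauses, so we may take $N=\nu^4$. The choice of $p$ in part 1 gives $p^{\delta/600}\le\nu^{548/600}=o(\nu)$. ∎

***Proof of Theorem 4.*** If either conclusion fails, the opposite bound holds at all the stated samples for all large $p$. We use it to solve level $p^{-1+\delta}$, contradicting Proposition 3. Let $y=X\beta+\phi$ be an instance.

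For part 1, we use the classical exact-fit argument. Each sample $(X,\lambda\phi)$ differs from $(X,0)$ in at most $np^{-1+\delta}$ responses. So $\tau(X,\lambda\phi)=\lambda\tau(X,\phi)$ stays bounded as $\lambda\to\infty$. Hence $\tau(X,\phi)=0$ and $\tau(X,y)=\beta$. Rounding an approximation of $\tau(X,y)$ recovers $\beta$.

For part 2, draw $e$ with independent entries uniform on $\{1,\dots,10\cdot2^n\}$. Each maximal minor of $[X,e]$ is a nonzero linear form in $e$. With probability at least $0.9$, none of them vanishes. Then no $p+1$ cases of $Z=(X,e)$ admit an exact fit.

Put $\lambda=10\cdot2^{\langle Z\rangle^c}$, which has polynomially many bits. By regression equivariance,
$$\frac{\tau(X,\lambda y+e)-\tau(X,e)}{\lambda}=\beta+\frac{\tau(X,e+\lambda\phi)-\tau(X,e)}{\lambda}.$$
The last term has norm at most $1/10$. Two evaluations of $\tau$ and rounding therefore recover $\beta$ with probability at least $0.7$.

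The same arguments, with part 2 of Proposition 3, give the versions at level $\psi(p)^2/p$. ∎

***Proof of Proposition 5.*** Put $m=\lfloor\epsilon n\rfloor$, $g=\lfloor n/(4p)\rfloor$ and $r=\max(1,\lfloor m/g\rfloor)$. Then $r\le\max(1,8\epsilon p)\le2p$.

Fix $g$ disjoint blocks of $4p$ cases. Within each block, fix $2r$ disjoint groups of $\lfloor2p/r\rfloor\ge p/r$ cases. Compute least squares on every full-rank union of $r$ groups from one block. Among these at most $g4^r$ fits, return the first that minimizes the $(n-m)$-th smallest absolute residual. This estimator is equivariant and has the stated running time.

After $m$ replacements, some block contains at most $r$ replaced cases. So one candidate uses only original cases, and at least $p$ of them. By Cramer's rule, its residuals on all original cases are at most $2^{\langle Z\rangle^{O(1)}}$ in absolute value.

The selected fit obeys the same residual bound on $n-m$ cases. At least $n-2m\ge p$ of these are original. General position and Cramer's rule then bound its norm by $2^{\langle Z\rangle^{O(1)}}$. ∎

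## Appendix B: Application

***Proof of Proposition 6.*** Any minimizer $\hat\theta$ of (1) satisfies $\|y-A\hat\theta\|_2\le\|\varepsilon\|_2$. Hence $\|A\hat\theta-A\theta\|_2^2\le4\|\varepsilon\|_2^2$. If its support is wrong, the left side is at least $n\Delta_\theta\ge16n\sigma^2$. The Chernoff bound $P(\chi_n^2\ge4n)\le e^{-n/2}$ proves part 1.

For part 2, take an exact-fit instance $Z=(X,y)$ of level $p^{-1+\delta}\le1/4$. For any competing support $\tilde{\mathcal S}$, the columns of $A$ indexed by $\mathcal S\cup\tilde{\mathcal S}$ are independent. This follows from general position, since $n-2n_0\ge p$.

Moreover, $\mathcal S\setminus\tilde{\mathcal S}$ is nonempty. So $\theta-\tilde\theta$ has an entry equal to a nonzero entry of $\theta$. The absolute value of this entry and the least singular value of those columns are both at least $2^{-\langle Z\rangle^{O(1)}}$, by Cramer's rule. Therefore $\Delta_\theta\ge2^{-\langle Z\rangle^{c_1}}$ for an absolute integer $c_1$.

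Add Gaussian noise to $y$ with $\sigma=2^{-\langle Z\rangle^{c_1}-n^c}$. This gives an instance of the stated kind. Its rounded responses can be sampled in polynomial time to within total variation distance $0.1$.

Run the supposed method for every possible pair $(p_0,n_0)$. The set $\mathcal S_\beta$ determines $\beta$, because $\beta$ is a $0/1$ vector. The set $\mathcal S_\phi$, or any $p$ non-outlying cases, determines $\beta$ by solving the noiseless equations. The correct candidate is the only one with $\|y-X\beta\|_0\le n/4$. This solves the exact-fit problem with probability at least $0.8$, and Proposition 3 applies. ∎

***Proof of Proposition 7.*** Take an exact-fit instance of level $p^{-1+\delta}$. Write its design rows as $(x_i,1)$ and its coefficient vector as $(\beta',0)$. Draw $e$ as in the proof of Theorem 4. With probability at least $0.9$, the sample $Z=\{(x_i,e_i)\}\subset\mathbb Q^p$ has no $p+1$ points on a hyperplane.

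Put $B=2^{\langle Z\rangle^c}$ and $\lambda=10B^2$. Let $\tilde\Sigma$ be the estimate at $\{(x_i,e_i+\lambda\phi_i)\}$. By the supposed property, its eigenvalues lie in $[B^{-1},B]$.

The computable sample $\{(x_i,e_i+\lambda y_i)\}$ is obtained from that sample by the shear $(x,z)\mapsto(x,z+\lambda x^T\beta')$. Its estimate $\hat\Sigma$ therefore satisfies $\hat\Sigma_{xx}=\tilde\Sigma_{xx}$ and
$$\lambda^{-1}\hat\Sigma_{xx}^{-1}\hat\Sigma_{xz}=\beta'+\lambda^{-1}\tilde\Sigma_{xx}^{-1}\tilde\Sigma_{xz}.$$
The last term has norm at most $1/10$. The eigenvalue bounds also show that polynomially many digits of $\hat\Sigma$ determine the left side to within $1/10$. Rounding recovers $\beta$, contradicting Proposition 3. ∎
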